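\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PL}{\textsf{PL}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}{\mathrm{pa}}

\title{How Far Inference from Partial Rankings Can Go\\ Below the Cram\'er-Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajek, Oh and Xu proved that unbiased estimators of a bounded Plackett-Luce preference vector have worst-case squared error at least $T=\sum_{i=2}^n 1/\lambda_i$, where the $\lambda_i$ are the Laplacian eigenvalues of the comparison graph. They suspected that a bound of this order holds for all estimators. We show that it does not, even when all effective resistances tend to zero, and we find the exact order of the worst-case gap. If the Cram\'er-Rao variance of each item is at most $\rho\le1$, then every estimator has worst-case error $\Omega(T/(1+\sqrt{\rho\log n}))$, for every item assignment. Subdivided binary trees attain this order for every such $\rho$. On these trees we determine the minimax rate. It is achieved by a nonlinear estimator whose error per item has a bound independent of the height of the tree, whereas the Cram\'er-Rao bound per item grows linearly with the height.
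\end{abstract}

\section{Introduction}

When users rank small subsets of a large collection, most pairs of items are never compared. Their relative quality must be inferred through chains of comparisons, and errors accumulate along the chains. The Cram\'er-Rao bound measures this accumulation. For the Plackett-Luce (\PL) model, Hajek, Oh and Xu \cite[Theorem 2]{HOX} showed that it scales as $T=\sum_{i=2}^n1/\lambda_i$, where the $\lambda_i$ are the Laplacian eigenvalues of the comparison graph. That bound concerns unbiased estimators. Their bound for arbitrary estimators depends only on the degrees of the graph, and they suspected that it could be raised to order $T$.

Some restriction is plainly needed. Preferences are bounded in this model, so the zero estimator has error $O(n)$ however large $T$ is. The question has content when each item's Cram\'er-Rao variance is small compared with the range of the preferences. Then the range seems to tell us little about any one item, and the conjecture asserts that it is also of little use for all items jointly.

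This paper shows that the range is useful jointly. It can reduce the error by a factor of order $\sqrt{\log n}$, and in the regime just described it can never do more.

\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$ and $(x)_-=(-x)_+$. The Euclidean norm is $\|\cdot\|$, and $\|Y\|_{L^4}=(\E Y^4)^{1/4}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the dynamic range $b$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Problem setup}

We use the setting of \cite{HOX}. There are $n\ge2$ items and $m$ users. User $j$ receives a fixed set $S_j\subseteq[n]$ of $k_j\ge2$ items and returns a ranking $\sigma_j$ of it. For a known $b>0$, the preference vector $\theta^*$ lies in
\[
\Theta_b=\Big\{\theta\in[-b,b]^n:\ \sum_i\theta_i=0\Big\}.
\]

\begin{definition}[Thurstone and \PL\ models]
Let $\mu$ be an absolutely continuous density with $I(\mu)=\int(\mu')^2/\mu<\infty$. In the Thurstone model, user $j$ sorts $S_j$ by decreasing utility, where the utilities $U_{ji}$ are independent with densities $\mu(\cdot-\theta^*_i)$. The \PL\ model is the case of the standard Gumbel density. There $I(\mu)=1$, and $i$ beats $i'$ with probability $e^{\theta^*_i}/(e^{\theta^*_i}+e^{\theta^*_{i'}})$.
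\end{definition}

\begin{definition}[Comparison graph]
The comparison graph on $[n]$ gives distinct items $i,i'$ the weight $A_{ii'}=\sum_{j:\,i,i'\in S_j}1/(k_j-1)$. Its Laplacian $L$ is the symmetric matrix with $x^\top Lx=\sum_{i<i'}A_{ii'}(x_i-x_{i'})^2$.
\end{definition}

We assume that the graph is connected, so $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. With $L^\dagger$ the pseudoinverse, put
\[
\cR=\inf_{\widehat\theta}\sup_{\theta^*\in\Theta_b}\E\|\widehat\theta-\theta^*\|^2,\qquad
\rho_i=L^\dagger_{ii},\qquad
T=\sum_{i=1}^n\rho_i=\sum_{i=2}^n\frac1{\lambda_i},\qquad
\rho=\frac1T\sum_{i=1}^n\rho_i^2 .
\]
Up to a constant factor, $\rho_i$ is the Cram\'er-Rao variance of item $i$ in the \PL\ model at $\theta^*=0$, and $\rho$ is a weighted average of the $\rho_i$. Let $\Omega_{ii'}=L^\dagger_{ii}+L^\dagger_{i'i'}-2L^\dagger_{ii'}$ be the effective resistance. Since $\sum_{i'}\Omega_{ii'}=n\rho_i+T$,
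\begin{equation}\label{eq:res}
T=\frac1n\sum_{i<i'}\Omega_{ii'},\qquad \rho\le\max_i\rho_i\le\max_{i,i'}\Omega_{ii'} .
\end{equation}

\paragraph*{Summary of main results.}
For the \PL\ model with $\rho\le1$, Theorem~\ref{thm:lower} gives $\cR\ge cT/(1+\sqrt{\rho\log n})$ for every assignment. Theorem~\ref{thm:tree} treats binary trees of height $h$ whose edges have resistance $r\le1$. There $T\asymp nhr$, but $\cR\asymp n\min\{hr,\sqrt r\}$. Corollary~\ref{cor:gap} concludes that the largest possible value of $T/\cR$ has order $1+\sqrt{\rho\log n}$ throughout the range $\rho\le1$. Thus the conjectured bound holds for all assignments with $\rho=O(1/\log n)$, and fails for some as soon as $\rho\log n\to\infty$ is allowed.

\subsection{Related Work}

Shah et al.\ \cite{Shah} conjectured that $T$ is the minimax rate for pairwise comparisons. Under a sample size condition that reads $T=O(1)$ in our normalization, they proved a lower bound in terms of the largest contribution to $T$ from one band of consecutive eigenvalues. Lee and Courtade \cite{LC} sharpened these lower bounds to the conjectured dependence on the graph, in a general class of pairwise models. Hendrickx, Olshevsky and Saligrama \cite{HOS19,HOS20} showed that average resistance governs the error once every edge is compared sufficiently often. Gao, Shen and Zhang \cite{GSZ} found the local minimax constant on Erd\H{o}s-R\'enyi graphs. Chen \cite{Chen} and Han, Luo and Xu \cite{HLX} bounded the error of maximum likelihood on general graphs by effective resistances plus remainder terms. These works describe regimes in which the Cram\'er-Rao bound gives the right answer. We ask how small the risk can be outside them.

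For Gaussian linear models over boxes and more general sets, Juditsky and Nemirovski \cite{JN} showed that linear estimators are minimax up to a logarithmic factor in squared error. Their lower bound shrinks a Gaussian prior until it nearly fits in the parameter set.

Our proofs use several known ideas. The lower bound is a van Trees argument \cite{GL}, as is the oracle bound of \cite{HOX}, and it applies Lipschitz maps to spectral embeddings in the spirit of \cite{LOT}. The upper bound uses the observation, familiar from Dekking and Host \cite{DH}, that discrepancies between sibling subtrees force a recursively defined maximum to grow. Replacing logarithms of counts by harmonic numbers to reduce bias is standard in entropy estimation \cite{Gr}. Our rate also has a probabilistic analogue in the localization of the planar Gaussian free field between two walls \cite{BEF}, although we do not use that result.

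\section{Main results}

\subsection{Lower bound for arbitrary estimators}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every Thurstone model, every $b>0$ and every assignment with a connected comparison graph,
\[
\cR\ \ge\ c\,\min\left\{\frac1{I(\mu)},\ \frac{b}{\sqrt{I(\mu)\,\rho\log n}},\ \frac{b^2}{\rho\sqrt{\log n}}\right\}\sum_{i=2}^n\frac1{\lambda_i}.
\]
\end{theorem}

The third term can be dropped when $\rho\le b^2I(\mu)$. There is no assumption on the degrees, the spectral gap or the sizes of the rankings.

\paragraph*{Comparison to previous work.}
The bound of \cite[Theorem 1]{HOX} has order $\sum_{i\ge2}1/d_i$, where the $d_i$ are the degrees in increasing order, so it does not detect the accumulation of errors. The condition $T=O(1)$ of \cite{Shah} asks the average of the $\rho_i$ to be $O(1/n)$. Theorem~\ref{thm:lower} gives the full order $T$ already when $\rho=O(1/\log n)$. Beyond that point, a Gaussian prior with covariance proportional to $L^\dagger$ may need its covariance reduced by a factor $\rho\log n$ to fit in the box. Our prior loses only the square root of this factor.

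\subsection{Minimax rate on binary trees}

\begin{definition}[Tree assignment]
Let $h,\ell,N$ be positive integers. Take the complete binary tree of height $h$ and replace each edge by a path of $\ell$ \emph{links}. The $n=1+\ell(2^{h+1}-2)$ vertices of the resulting graph are the items. For each link, $N$ users compare its two endpoints. We write $r=\ell/N$ for the resistance of an original edge.
\end{definition}

\begin{theorem}\label{thm:tree}
For each $b>0$ there is a constant $C_*$ with the following property. Under the \PL\ model, every tree assignment with $N\ge\max\{\ell,\ C_*h\log(2h)\}$ satisfies
\[
\max_{i,i'}\Omega_{ii'}=2hr,\qquad T\asymp nhr,\qquad \cR\asymp n\min\{hr,\sqrt r\}.
\]
\end{theorem}

For example, take the ordinary binary tree, with $\ell=1$ and $N=\lceil h^{3/2}\rceil$. Every item is compared far more than $\log n$ times and all resistances tend to zero. Still,
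\[
T\asymp n(\log n)^{-1/2}\qquad\text{while}\qquad \cR\asymp n(\log n)^{-3/4}.
\]
If instead $\ell=\lceil h^{3/2}\rceil$ and $N=h^2$, then $T/n\to\infty$ while $\cR/n\to0$. So reliable inference in the sense of \cite{HOX}, namely error $o(n)$, is possible even though the Cram\'er-Rao bound per item diverges.

\begin{corollary}\label{cor:gap}
Consider the \PL\ model. For all sufficiently large $n$, depending only on $b$, and all $\bar\rho\in(0,1]$,
\[
\sup\frac{T}{\cR}\ \asymp\ 1+\sqrt{\bar\rho\log n},
\]
where the supremum is over connected assignments with at most $n$ items and $\rho\le\bar\rho$. The same holds for the supremum over pairwise assignments with at most $n$ items whose effective resistances are all at most $\bar\rho$.
\end{corollary}

\paragraph*{Comparison to previous work.}
Corollary~\ref{cor:gap} answers the question of \cite{HOX}. It also gives the weakest sample size condition, in terms of the largest resistance, under which a lower bound of order $T$ can hold for all graphs. It is a worst-case statement and does not give a formula for $\cR$ on each graph.

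\subsection{The estimator}\label{sec:est}

Put $\phi=\theta^*/\sqrt r$ and $B=\max\{b,1\}/\sqrt r\ge1$. Then $|\phi_i|\le B$, and the difference of $\phi$ across an edge can be estimated with variance $O(1)$. Adding these estimates from the root to a leaf gives variance of order $h$. We will obtain mean squared error $O(B)$.

The idea is to follow a soft maximum of $\phi$ over the current subtree as we descend. At a leaf it equals the value we want. It tends to decrease and it is bounded, so it makes only $O(B)$ substantial moves along a typical path. We locate these moves by watching the distance between the soft maximum and the soft minimum. We then measure $O(B)$ increments and estimate all the others by zero.

We call the vertices of the original tree \emph{nodes}. A node $v$ has depth $|v|$, parent $\pa(v)$ and children $v0,v1$, and the root is $o$. Let $\cD_j(v)$ be the set of nodes $j$ generations below $v$. For a function $x$ on nodes and $0\le j\le h-|v|$, let $x_v^{(j)}$ be its average over $\cD_j(v)$.

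\begin{definition}[Contrast]
A \emph{contrast at $v$} is a quantity
\begin{equation}\label{eq:contrast}
\sum_{j\ge1}\sum_{w\in\cD_j(v)}\kappa(w)\,(\phi_w-\phi_{\pa(w)})
\end{equation}
such that, for each $j$, $\max_{w\in\cD_j(v)}|\kappa(w)|\le2(0.9)^j$ and $\sum_{w\in\cD_j(v)}|\kappa(w)|\le2$. It has \emph{order} $j_0\ge0$ if $\kappa$ vanishes on $\cD_j(v)$ for $1\le j\le j_0$.
\end{definition}

If $\nu$ is a probability measure on the leaves under $v$, let $\nu(w)$ be the mass under $w$. Then $\ip{\nu}{\phi}-\phi_v$ has the form \eqref{eq:contrast} with $\kappa=\nu$. Likewise, $\ip{\nu-\nu'}{\phi}$ has this form with $\kappa=\nu-\nu'$.

Set aside disjoint batches $(f,j)$ of the comparisons on each link, for $f\in[4]$ and $j\in[h]$, of sizes
\begin{equation}\label{eq:batch}
N_j=\Big\lfloor\frac N{12}\Big(\frac1{j^2}+\frac1h\Big)\Big\rfloor\ \ge\ \frac N{24}\max\Big\{\frac1{j^2},\frac1h\Big\}.
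\end{equation}
This is possible because $4\sum_jN_j\le N$. We call $f$ the \emph{family} of the batch. If the endpoint farther from the root wins $X$ comparisons of a batch, the \emph{link estimate} is
\[
D=H_X-H_{N_j-X},\qquad\text{where } H_k=\sum_{i=1}^k\frac1i .
\]
The \emph{family-$f$ estimate} of \eqref{eq:contrast} replaces $\phi_w-\phi_{\pa(w)}$, for $w\in\cD_j(v)$, by $r^{-1/2}$ times the sum of the $\ell$ link estimates from batch $(f,j)$ on that edge. We say that $v$ \emph{owns} these batches. An edge and an index $j$ determine $v$, so different nodes own independent data. Step $f$ below uses family $f$.

\medskip\noindent\textbf{Step 1: soft extremes.}
For each sign $\pm$ we build probability measures $\nu^\pm_v$ on the leaves under $v$, working upward. At a leaf take the point mass. Write $M_v^\pm=\ip{\nu_v^\pm}{\pm\phi}$. At an internal node, let $\widehat z_v^\pm$ be the estimate of $z_v^\pm=(M^\pm_{v0}-M^\pm_{v1})/2$, and set
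\[
\chi_v^\pm=0.8\tanh\widehat z_v^\pm,\qquad
\nu^\pm_v=\frac{1+\chi^\pm_v}2\,\nu^\pm_{v0}+\frac{1-\chi^\pm_v}2\,\nu^\pm_{v1}.
\]
By induction $\nu_v^\pm(w)\le0.9^{|w|-|v|}$, so each $z^\pm_v$ is a contrast at $v$.

\medskip\noindent\textbf{Step 2: widths.}
The \emph{width} at $v$ is $W_v=M_v^++M_v^-=\ip{\nu_v^+-\nu_v^-}{\phi}$. Each average $W_v^{(j)}$ is a contrast at $v$ of order $j$. Let $V_v$ be the largest of their estimates over $0\le j\le h-|v|$.

\medskip\noindent\textbf{Step 3: marks.}
Work downward, declaring the root to be a \emph{start}. Each start $v$ receives the threshold $g_v=\widehat W_v-C_0$. Here $\widehat W_v$ is the family-3 estimate of $W_v$, and $C_0$ is a constant fixed in the proof of Lemma~\ref{lem:marks}. Let $w$ be a node and let $v$ be the last start on the path from $o$ to $w$, possibly $w$ itself. We \emph{mark} $w$ if it is a leaf or if $\min\{V_{w0},V_{w1}\}\le g_v$. The children of marked nodes are starts. If $h\le B$, we ignore this rule and mark every node.

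\medskip\noindent\textbf{Step 4: output.}
Put $\pi_v=\nu_v^+$ if $v$ is marked, and $\pi_v=(\pi_{v0}+\pi_{v1})/2$ otherwise. Again $\pi_v(w)\le0.9^{|w|-|v|}$. For a leaf $u$ with path $o=v_0,\dots,v_h=u$,
\begin{equation}\label{eq:telescope}
\phi_u-\ip{\pi_o}{\phi}=\sum_{t=0}^{h-1}\ip{\pi_{v_{t+1}}-\pi_{v_t}}{\phi},
\end{equation}
and term $t$ is a contrast at $v_t$. Let $\widehat\phi_u$ be the sum of the estimates of the terms for which $v_t$ is marked.

For any other item $i$, let $w(i)$ be the nearest node at or below $i$. Then
\begin{equation}\label{eq:others}
\phi_i=\phi_{w}^{(h-|w|)}+\big(\phi_w-\phi_w^{(h-|w|)}\big)+(\phi_i-\phi_w),\qquad w=w(i).
\end{equation}
To obtain $\widehat\phi_i$, replace the first term by the average of $\widehat\phi_u$ over the leaves under $w$. Estimate the second as a contrast at $w$, and the third from the at most $\ell$ intervening link estimates of batch $(4,1)$. Finally, $\widehat\theta$ is $\sqrt r\,\widehat\phi$ with its mean subtracted.

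\section{Proofs}

For a scalar or vector valued function $x$ on $[n]$, let
\[
\cE(x)=\sum_{i<i'}A_{ii'}\|x(i)-x(i')\|^2 .
\]
Let $\mathcal I(\theta)$ be the Fisher information matrix of the rankings $\sigma=(\sigma_1,\dots,\sigma_m)$.

\subsection{Proof of Theorem \ref{thm:lower}}

We need two auxiliary results. Abbreviate $I=I(\mu)$.

\begin{lemma}\label{lem:fisher}
For all $\theta,x\in\mathbb R^n$, $x^\top\mathcal I(\theta)x\le I\,\cE(x)$.
\end{lemma}

\begin{proof}
Since $\int|\mu'|\le\sqrt I$, the probability of each ranking has bounded continuous derivatives in $\theta$. Fix a user $j$, and let $\bar x$ be the mean of $x$ over $S_j$. The law of $\sigma_j$ is unchanged by a common shift of $\theta$. Hence, for each ranking $\tau$,
\[
\ip{x}{\nabla\P_\theta[\sigma_j=\tau]}=\E_\theta\big[\ind{\sigma_j=\tau}Z\big],\qquad
Z=-\sum_{i\in S_j}(x_i-\bar x)\frac{\mu'}{\mu}(U_{ji}-\theta_i).
\]
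By Cauchy-Schwarz, the contribution of user $j$ to $x^\top\mathcal I(\theta)x$ is at most
\[
\E Z^2=I\sum_{i\in S_j}(x_i-\bar x)^2=\frac I{k_j}\sum_{i<i'\in S_j}(x_i-x_{i'})^2 .
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sine}
Let $\zeta$ be a standard Gaussian vector. For a vector $y$, put $\bar y=y/\|y\|$, with $\bar0=0$, and $F(y)=y\cos\ip{\bar y}{\zeta}$. Then $\E F(y)=e^{-1/2}y$ and $\E\|F(y)-F(y')\|^2\le4\|y-y'\|^2$.
\end{lemma}

\begin{proof}
The first claim follows from the Gaussian characteristic function. For the second, suppose that $\|y'\|\le\|y\|$. The cosine is bounded by one and $1$-Lipschitz, so
\[
\E\|F(y)-F(y')\|^2\le2\|y-y'\|^2+2\|y'\|^2\|\bar y-\bar y'\|^2 .
\]
Now use $\|y-y'\|^2=(\|y\|-\|y'\|)^2+\|y\|\|y'\|\|\bar y-\bar y'\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We split the spectrum into dyadic bands, keep a random set of bands, and give each of them a bounded prior.

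\emph{Bands.}
Let $u_2,\dots,u_n$ be orthonormal eigenvectors for $\lambda_2,\dots,\lambda_n$, and let $J=\lceil\log_2n\rceil$. For $0\le s<J$ put
\[
\Lambda_s=\{l\le n:\ 2^s<l\le2^{s+1}\},\qquad x_s(i)=\big(u_l(i)/\sqrt{\lambda_l}\big)_{l\in\Lambda_s}.
\]
Then $\cE(x_s)=|\Lambda_s|\le2^s$ and $\sum_s\|x_s(i)\|^2=\rho_i$. Comparing each band with the preceding one gives
\begin{equation}\label{eq:condense}
\sum_{s<J}\frac{2^s}{\lambda_{2^s+1}}\le\frac1{\lambda_2}+2\sum_{1\le s<J}\ \sum_{l\in\Lambda_{s-1}}\frac1{\lambda_l}\le3T .
\end{equation}

\emph{The prior.}
Set
\[
\alpha=\min\Big\{\frac1{\sqrt I},\frac b{\sqrt{32\rho}}\Big\},\qquad
p=\min\Big\{1,\frac b{\alpha\sqrt{128\rho J}}\Big\},
\]
and fix $\epsilon_0,\dots,\epsilon_{J-1}\in\{0,1\}$ for now. Let
\[
\beta_s(i)=\Big(\frac b2-\alpha\sum_{t<s}\epsilon_t\|x_t(i)\|\Big)_+,
\]
and let $y_s(i)$ be the projection of $\alpha\epsilon_sx_s(i)$ onto the centered ball of radius $\beta_s(i)$. Then $\|y_s(i)\|=\beta_s(i)-\beta_{s+1}(i)$, so $\sum_s\|y_s(i)\|\le b/2$. The projection is $1$-Lipschitz in the point and in the radius. Therefore $\|y_s(i)-y_s(i')\|\le\alpha\sum_{t\le s}\|x_t(i)-x_t(i')\|$, and
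\begin{equation}\label{eq:energy}
\cE(y_s)\le\alpha^2\Big(\sum_{t\le s}2^{t/2}\Big)^2\le12\alpha^22^s .
\end{equation}
Let $\zeta_2,\dots,\zeta_n$ be independent standard Gaussians, and put
\[
\vartheta_i=\sum_s\|y_s(i)\|\sin\ip{\overline{y_s(i)}}{\zeta_{\Lambda_s}},\qquad
\theta_i=\vartheta_i-\frac1n\sum_{i'}\vartheta_{i'} .
\]
Then $\theta\in\Theta_b$ always. The gradient of $\vartheta_i$ in $\zeta_{\Lambda_s}$ is the vector $F(y_s(i))$ of Lemma~\ref{lem:sine}.

\emph{The van Trees argument.}
Fix an estimator with worst-case risk $R$. By Jensen's inequality we may take it to be nonrandomized. Let $Z_l$ be the derivative in $\zeta_l$ of the log joint density of $(\zeta,\sigma)$, and write $\partial_l=\partial/\partial\zeta_l$. The score of the data has conditional mean zero, so $\E Z_l^2=1+\E[(\partial_l\theta)^\top\mathcal I(\theta)\partial_l\theta]$. Lemmas~\ref{lem:fisher} and~\ref{lem:sine} and \eqref{eq:energy} give
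\[
\sum_{l\in\Lambda_s}\E Z_l^2\le2^s(1+48I\alpha^2)\le49\cdot2^s .
\]
The data take finitely many values, and $\theta$ is bounded with bounded derivatives. We may thus integrate by parts to get $\E[\ip{u_l}{\widehat\theta-\theta}Z_l]=\E\ip{u_l}{\partial_l\vartheta}$, where we used that $u_l$ is orthogonal to constants. Multiply by $\epsilon_s/\sqrt{\lambda_l}$ for $l\in\Lambda_s$, sum over $l$, and apply Cauchy-Schwarz. This gives
\begin{equation}\label{eq:vt}
e^{-1/2}\sum_{s,i}\ip{x_s(i)}{y_s(i)}\le\Big(49R\sum_s\frac{\epsilon_s2^s}{\lambda_{2^s+1}}\Big)^{1/2}.
\end{equation}

\emph{Choosing the bands.}
Now average \eqref{eq:vt} over independent Bernoulli$(p)$ variables $\epsilon_s$. By Jensen's inequality and \eqref{eq:condense}, the right side has mean at most $\sqrt{147RpT}$. All terms on the left are nonnegative. If $\rho_i\le2\rho$, then
\[
\alpha\|x_s(i)\|\le\frac b4,\qquad
\E\Big[\alpha\sum_{t<s}\epsilon_t\|x_t(i)\|\Big]\le\alpha p\sqrt{2\rho J}\le\frac b8 .
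\]
So $\beta_s(i)\ge b/4$ with probability at least $1/2$, independently of $\epsilon_s$. Hence $y_s(i)=\alpha x_s(i)$ with probability at least $p/2$. By the definition of $\rho$, the items with $\rho_i>2\rho$ contribute at most $T/2$ to $T$. The left side of \eqref{eq:vt} therefore has mean at least $e^{-1/2}\alpha pT/4$. We conclude that $R\ge\alpha^2pT/(2352e)$. Substituting $\alpha$ and $p$ and using $1\le J\le3\log n$ completes the proof.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:tree}}

Fix $\theta^*\in\Theta_b$. We take $C_*$ sufficiently large. The constants $c,C$ below do not depend on it. The first two lemmas control the estimates of contrasts.

\begin{lemma}\label{lem:link}
Let $|\delta|\le2b$, $p=1-q=1/(1+e^{-\delta})$ and $X\sim\mathrm{Bin}(k,p)$ with $k\ge1$. Then
\[
H_X-H_{k-X}=\delta+\frac{X-kp}{kpq}+\omega,\qquad|\E\omega|\le Ce^{-ck},\qquad\|\omega\|_{L^4}\le\frac Ck .
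\]
\end{lemma}

\begin{proof}
From $H_X=\int_0^1(1-t^X)/(1-t)\,dt$ and the substitution $y=q+pt$,
\[
\E H_X=\int_q^1\frac{1-y^k}{1-y}\,dy=\sum_{i=1}^k\frac{1-q^i}i .
\]
So $\E[H_X-H_{k-X}]=\sum_{i\le k}(p^i-q^i)/i$. The full series sums to $\log(p/q)=\delta$, and $p,q\le1-c$. This bounds $\E\omega$.

On the event $|X/k-p|\le\min\{p,q\}/2$, the expansion $H_i=\log i+\gamma+O(1/i)$ and Taylor's theorem give $|\omega|\le C/k+C(X/k-p)^2$. The right side has $L^4$ norm at most $C/k$. The complementary event has probability at most $2e^{-ck}$ by Hoeffding's inequality, and $|\omega|\le C\log(2k)$ always.
\end{proof}

\begin{lemma}\label{lem:contrast}
The error $\xi$ in the estimate of a fixed contrast of order $j_0$ satisfies
\[
|\E\xi|\le\frac1N,\qquad\|\xi-\E\xi\|_{L^4}\le C(0.96)^{j_0},\qquad|\E\tanh\xi|\le\frac C{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Since $\ell/\sqrt r=\sqrt{\ell N}\le N$, Lemma~\ref{lem:link} and \eqref{eq:batch} give $|\E\xi|\le ChNe^{-cN/h}$. This is at most $1/N$ when $N\ge C_*h\log(2h)$.

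Write $\xi-\E\xi=\xi_1+\xi_2$, where $\xi_1$ collects the linear terms of Lemma~\ref{lem:link} and $\xi_2$ the centered remainders. For independent centered variables, expanding the fourth power gives $\|\sum Y_i\|_{L^4}^2\le\sqrt3\sum\|Y_i\|_{L^4}^2$. Also, $\sum_{w\in\cD_j(v)}\kappa(w)^2\le4(0.9)^j$.

A node $w\in\cD_j(v)$ contributes $\ell N_j$ independent centered terms to $\xi_1$, each bounded by $C|\kappa(w)|/(\sqrt rN_j)$. By \eqref{eq:batch}, each of these bounds is at most $C/\sqrt N$, and their squares sum over all $w$ to at most
\[
C\sum_{j>j_0}(0.9)^j\frac N{N_j}\le C\sum_{j>j_0}(0.9)^jj^2\le C(0.96)^{2j_0}.
\]
Similarly,
\[
\|\xi_2\|_{L^4}^2\le C\sum_{j>j_0}(0.9)^j\frac N{N_j^2}\le\frac CN(0.96)^{2j_0}.
\]
This proves the second claim.

For the third we use Lindeberg's replacement inequality. If the $Y_i$ are independent and centered, and $Z$ is a centered Gaussian with the variance of $\sum Y_i$, then $|\E f(\sum Y_i)-\E f(Z)|\le\|f'''\|_\infty\sum\E|Y_i|^3$. Since $\E\tanh Z=0$, we get $|\E\tanh\xi_1|\le C/\sqrt N$. Finally, $\tanh$ is $1$-Lipschitz and $\E|\xi-\xi_1|\le C/\sqrt N$.
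\end{proof}

The coefficients of each contrast in Section~\ref{sec:est} are independent of the batches used to estimate it. Lemma~\ref{lem:contrast} thus applies conditionally on the data that determine the coefficients.

Let $o=v_0,\dots,v_h$ be the path to a uniformly random leaf, independent of the data. For a function $x$ on nodes we write $x_t=x_{v_t}$. Put $\varepsilon_t=1$ if $v_{t+1}=v_t0$, and $\varepsilon_t=-1$ otherwise. Let $\cF_t$ be generated by \emph{all} the data and by $v_0,\dots,v_t$. Martingales and stopping times refer to this filtration, and expectations are over both the data and the path. We omit the sign $\pm$ in statements that hold for each sign.

For an internal node $v$, let $\E_v$ denote expectation given the family-1 data owned by the strict descendants of $v$. These data determine $z_v$. Define
\[
a_v=\frac1h+\E_v[\chi_vz_v],\qquad\eta_v=\chi_vz_v-\E_v[\chi_vz_v],
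\]
and put $a_v=\eta_v=0$ at leaves. Step 1 gives $M_v=(M_{v0}+M_{v1})/2+\chi_vz_v$, so
\begin{equation}\label{eq:increment}
M_{t+1}-M_t=\varepsilon_tz_t-a_t+\frac1h-\eta_t .
\end{equation}
We also put $P_v=\sum_\pm\sum_{j=0}^{h-|v|}|(\eta^\pm)_v^{(j)}|$. The next lemma says that unequal children force $M$ to drift downward, and that the range limits the total drift.

\begin{lemma}\label{lem:drift}
There is a constant $z_*$, depending only on $b$, such that at every internal node
\begin{equation}\label{eq:drift}
a_v\ge c\min\{z_v^2,1\},\qquad\text{and}\qquad a_v\ge\tfrac34|z_v|\ \text{ if }|z_v|\ge z_* .
\end{equation}
Moreover, $\E\sum_ta_t\le3B$ and $\E\sum_tP_t^2\le CB$.
\end{lemma}

\begin{proof}
Let $\xi=\widehat z_v-z_v$ and $\psi(z)=\E_v\tanh(z+\xi)$, so that $a_v=1/h+0.8z_v\psi(z_v)$. By Lemma~\ref{lem:contrast}, $\E_v\xi^2\le C$ and $|\psi(0)|\le C/\sqrt N$. The function $\psi$ is increasing, and Chebyshev's inequality gives $\psi'\ge c_1$ on $[-1,1]$ for a constant $c_1>0$. For large $C_*$ it follows that
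\begin{align*}
z\psi(z)&\ge c_1z^2-|z\psi(0)|\ge\frac{c_1}2z^2-\frac{\psi(0)^2}{2c_1}\ge\frac{c_1}2z^2-\frac1h&&\text{if }|z|\le1,\\
z\psi(z)&\ge|z|\,(c_1-|\psi(0)|)\ge\frac{c_1}2&&\text{if }|z|\ge1 .
\end{align*}
This proves the first part of \eqref{eq:drift}. Splitting according to whether $|\xi|>|z|/2$ gives, for $z\ne0$,
\[
\E_v\big(\tanh(z+\xi)-\operatorname{sign}z\big)^2\le\frac{16\,\E_v\xi^2}{z^2}+4e^{-2|z|}\le\frac C{z^2}.
\]
Since $0.8>3/4$, the second part of \eqref{eq:drift} follows. Together with $|\chi_v|\le1$, the last display also gives $\E_v\eta_v^2\le C\min\{z_v^2,1\}\le Ca_v$.

Summing \eqref{eq:increment} and taking expectations yields
\[
\E\sum_ta_t=1+\E[M_0-M_h]\le1+2B\le3B .
\]
In particular, $\E\sum_t\eta_t^2\le CB$. The variables $\eta_w$ at a given depth are centered and independent, because they depend on data owned by disjoint subtrees. Hence $\E(\eta_t^{(j)})^2=2^{-j}\E\eta_{t+j}^2$. By Cauchy-Schwarz,
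\[
\E P_t^2\le C\sum_\pm\sum_j2^{-j/2}\,\E(\eta^\pm_{t+j})^2 .
\]
Summing over $t$ completes the proof.
\end{proof}

We next show that the soft maximum moves little on intervals over which the width does not drop.

\begin{lemma}\label{lem:moves}
Let $0\le s_1\le t_1\le s_2\le t_2\le\dots\le h$ be finitely many stopping times, and write $\Delta_kx=x_{t_k}-x_{s_k}$. Then
\begin{align}
\E\sum_k\ind{|\Delta_kW|\ge1}&\le CB,\label{eq:count}\\
\E\sum_k(\Delta_kM^+)^2&\le CB+C\,\E\sum_k(\Delta_kW)_-^2 .\label{eq:moves}
\end{align}
\end{lemma}

\begin{proof}
For each sign write $M_t=X_t+Y_t$, where $X_0=0$ and
\[
X_{t+1}-X_t=\varepsilon_tz_t\ind{|z_t|\ge z_*}-a_t .
\]
We claim that
\begin{equation}\label{eq:XY}
\E\sum_k|\Delta_kX|\le7B,\qquad\E\sum_k(\Delta_kY)^2\le CB .
\end{equation}
The first bound holds because $|X_{t+1}-X_t|\le7a_t/3$.

For the second, put $Q_v=\sum_j\eta_v^{(j)}$ and $q_v=(Q_{v0}-Q_{v1})/2$. Then $|Q_v|\le P_v$ and $Q_{t+1}-Q_t=\varepsilon_tq_t-\eta_t$. By \eqref{eq:increment}, $Y_t-Q_t-t/h$ is a martingale with increments $\varepsilon_t(z_t\ind{|z_t|<z_*}-q_t)$. We have $z_t^2\ind{|z_t|<z_*}\le Ca_t$ and $\E q_t^2\le\E P_{t+1}^2$. By orthogonality and Lemma~\ref{lem:drift}, the squared increments of this martingale over our intervals have expected sum at most $CB$. Each time is an endpoint of at most two intervals of positive length, so $\sum_k(\Delta_kQ)^2\le4\sum_tP_t^2$. Finally, $\sum_k((t_k-s_k)/h)^2\le1$. This proves \eqref{eq:XY}.

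Inequality \eqref{eq:count} follows from \eqref{eq:XY} and
\[
\ind{|\Delta_kW|\ge1}\le2|\Delta_kX^++\Delta_kX^-|+4(\Delta_kY^++\Delta_kY^-)^2 .
\]

For \eqref{eq:moves}, consider the increasing function $f(y)=(y)_+^2-\frac14(y)_-^2$. It satisfies
\begin{equation}\label{eq:f}
f(y+u)+f(y-7u)\le2f(y)\qquad(y\in\mathbb R,\ u\ge0).
\end{equation}
To check this we may take $u=1$, by homogeneity. The right side minus the left side equals $25/2-3y$ for $y\le-1$ and is at least $45/4$ on $[-1,0]$. It equals $(5y^2-22y+45)/4$ on $[0,7]$ and $12y-50$ for $y\ge7$. All four are positive.

If $|z_t|<z_*$, then $X$ does not increase at step $t$. Otherwise, by \eqref{eq:drift}, its two equally likely increments are at most $u$ and $-7u$ respectively, with $u=|z_t|/4$. So \eqref{eq:f} shows that $f(X_t-X_{s_k})$ is a supermartingale from time $s_k$ on. Optional stopping gives
\begin{equation}\label{eq:updown}
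\E(\Delta_kX)_+^2\le\tfrac14\,\E(\Delta_kX)_-^2 .
\end{equation}

Now we use both signs. Let $e_k=(\Delta_kW)_-+|\Delta_kY^+|+|\Delta_kY^-|$. Since $W=M^++M^-$, we have $\Delta_kX^++\Delta_kX^-\ge-e_k$, and so $(\Delta_kX^\pm)_-\le(\Delta_kX^\mp)_++e_k$. Put
\[
\gamma^\pm=\Big(\E\sum_k(\Delta_kX^\pm)_-^2\Big)^{1/2},\qquad\gamma=\Big(\E\sum_ke_k^2\Big)^{1/2}.
\]
The triangle inequality and \eqref{eq:updown} give $\gamma^\pm\le\gamma^\mp/2+\gamma$, whence $\gamma^\pm\le2\gamma$. Using \eqref{eq:updown} again, $\E\sum_k(\Delta_kX^+)^2\le5\gamma^2$. Combining this with \eqref{eq:XY} proves \eqref{eq:moves}.
\end{proof}

The marks cut the path into blocks $[s_k,t_k]$, $1\le k\le K$. Here $s_1=0$, $t_k$ is the first marked time at or after $s_k$, $s_{k+1}=t_k+1$ for $k<K$, and $t_K=h$. Setting $s_k=t_k=h$ for $K<k\le h+1$ makes all of these stopping times.

\begin{lemma}\label{lem:marks}
Suppose $h>B$. For a suitable constant $C_0$,
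\[
\E K\le CB,\qquad\E\sum_{k\le K}(W_{s_k}-W_{t_k})_+^2\le CB .
\]
\end{lemma}

\begin{proof}
Let $\xi_{v,j}$ be the error in the family-2 estimate of $W_v^{(j)}$, and let $\Xi_v=\max_j|\xi_{v,j}|$. By Lemma~\ref{lem:contrast}, $\|\Xi_v\|_{L^4}\le1/N+C\sum_j0.96^j\le C$ conditionally on family 1. Averaging \eqref{eq:increment} over $j$ steps from $v$ gives
\begin{equation}\label{eq:lookahead}
-2-P_v\le W_v-W_v^{(j)}\le P_v+\sum_\pm\sum_{i<j}(a^\pm)_v^{(i)} .
\end{equation}
In particular,
\begin{equation}\label{eq:V}
V_v\le W_v+2+P_v+\Xi_v .
\end{equation}

\emph{False alarms.}
We first prove that
\begin{equation}\label{eq:false}
\sum_t\P[V_t\le W_t-2]\le CB .
\end{equation}
Suppose $V_v\le W_v-2$. For $j=h-|v|$, both $W_v^{(j)}$ and its estimate are zero. Hence $V_v\ge0$ and $W_v\ge2$, so there is a first $j\ge1$ with $W_v^{(j)}<W_v-1$. For this $j$ we have $W_v^{(j-1)}\ge W_v-1$, which forces $\xi_{v,j-1}\le-1$. Given family 1, the latter event has probability at most $C(0.96)^{2j}$ by Lemma~\ref{lem:contrast}. On the other hand, \eqref{eq:lookahead}, Markov's inequality and Lemma~\ref{lem:drift} give
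\[
\sum_{t\le h-j}\P\big[W_t-W_t^{(j)}>1\big]\le4\,\E\sum_tP_t^2+2j\,\E\sum_t(a_t^++a_t^-)\le CjB .
\]
Since $\sum_jj(0.96)^{2j}<\infty$, this proves \eqref{eq:false}.

\emph{The number of blocks.}
Whether $v$ is a start is determined by families 1 and 2 and the family-3 data owned by its strict ancestors. Given these, $\widehat W_v-W_v$ has second moment at most $C$. Choose $C_0$ so large that $g_v\le W_v-3$ with conditional probability at least $1/2$. Call a block \emph{good} if its start satisfies this inequality. The expected number of good blocks is at least $\E K/2$. The same conditioning gives
\begin{equation}\label{eq:level}
\E\sum_{k\le K}(W_{s_k}-g_{s_k})^2\le C\,\E K .
\end{equation}

Suppose block $k$ is good and $t_k<h$. Some child $w$ of $v_{t_k}$ has $V_w\le g_{s_k}\le W_{s_k}-3$, and the path moves to such a child with conditional probability at least $1/2$. When it does, either $W_{s_{k+1}}\le W_{s_k}-1$ or $V_{s_{k+1}}\le W_{s_{k+1}}-2$. We count the first possibility by applying \eqref{eq:count} to the intervals $[s_k,s_{k+1}]$, and the second by \eqref{eq:false}. Only one block ends at time $h$, so
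\[
\tfrac12\big(\tfrac12\E K-1\big)\le CB .
\]
As $B\ge1$, this proves the first claim.

\emph{The drop within a block.}
For $k\le K$ put $Z_k=(g_{s_k}-W_{t_k}-2-P_{t_k})_+\ind{t_k>s_k}$. Then
\begin{equation}\label{eq:drop}
(W_{s_k}-W_{t_k})_+\le|W_{s_k}-g_{s_k}|+2+P_{t_k}+Z_k .
\end{equation}
Fix $x>0$ and a node $v$. Condition on the whole path, assumed to pass through $v$, on families 1 and 3, and on the family-2 data owned by nodes that are not strict descendants of $v$. This determines whether $v$ is a start. If it is, the conditioning also determines the first node $w$ of the path strictly after $v$ with $W_w+2+P_w\le g_v-x$, when there is one.

Suppose $v$ starts block $k$ and $Z_k\ge x$. Then $w$ exists and comes no later than $v_{t_k}$. Its parent is therefore an unmarked node of the block, so $V_w>g_v$. By \eqref{eq:V}, $\Xi_w>x$. We have not conditioned on the family-2 data owned by $w$, so this event has conditional probability at most $Cx^{-4}$. Summing over $v$ gives
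\[
\E\sum_{k\le K}\ind{Z_k\ge x}\le\min\{1,Cx^{-4}\}\,\E K .
\]
Integrating against $2x\,dx$ yields $\E\sum_{k\le K}Z_k^2\le C\,\E K$. The second claim now follows from \eqref{eq:level}, \eqref{eq:drop} and Lemma~\ref{lem:drift}.
\end{proof}

\begin{proof}[Proof of the upper bound]
Put $\phi'_i=\phi_i-\ip{\pi_o}{\phi}$, and consider the error $\widehat\phi_u-\phi'_u$ at the random leaf $u=v_h$. By \eqref{eq:telescope}, it consists of the estimation errors at marked nodes and the omitted terms at unmarked nodes.

Given the path and families 1, 2 and 3, the estimation errors are independent, since their batches have different owners. By Lemma~\ref{lem:contrast}, their sum has conditional second moment at most $CK+(h/N)^2\le CK$. If $h\le B$, then $K=h+1$ and no term is omitted.

Suppose $h>B$. At an unmarked node $\pi_v=(\pi_{v0}+\pi_{v1})/2$, so the omitted terms are martingale differences. Their sum over block $k$ is
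\[
M^+_{t_k}-\ip{\pi_{s_k}}{\phi}=M^+_{t_k}-\E[M^+_{t_k}\mid\cF_{s_k}] .
\]
These block sums are orthogonal. Since conditional expectation minimizes mean squared error, their total has second moment at most $\E\sum_k(M^+_{t_k}-M^+_{s_k})^2$. By Lemmas~\ref{lem:moves} and~\ref{lem:marks}, this quantity and $\E K$ are both at most $CB$. In either case,
\begin{equation}\label{eq:leaves}
2^{-h}\sum_{u\text{ leaf}}\E(\widehat\phi_u-\phi'_u)^2\le C\min\{h,B\}.
\end{equation}

For the other items, the last two terms of \eqref{eq:others} are estimated with mean squared error at most $C$, by Lemmas~\ref{lem:link} and~\ref{lem:contrast}. The first term contributes the average of the leaf errors under $w(i)$. By Jensen's inequality, its mean square over the nodes of any fixed depth is at most the left side of \eqref{eq:leaves}. Each node other than the root equals $w(i)$ for exactly $\ell$ items. Hence $\E\|\widehat\phi-\phi'\|^2\le Cn\min\{h,B\}$. Subtracting the mean is a contraction that maps $\phi'$ to $\phi$, so
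\[
\E\|\widehat\theta-\theta^*\|^2\le Cnr\min\{h,B\}\le Cn\min\{hr,\sqrt r\}.\qedhere
\]
\end{proof}

\subsection{Proof of the remaining parts of Theorem \ref{thm:tree}}

Resistances add along the paths of a tree, so the largest one is $2hr$. By \eqref{eq:res}, $T\le nhr$. Let $n_e\le n/2$ be the number of items below the link $e$. On the edge above a node of depth $t$, the average of $n_e$ is at least $\ell2^{h-t}/2$. Since $n\le\ell2^{h+1}$,
\[
T=\frac1{nN}\sum_en_e(n-n_e)\ge\frac1{2N}\sum_{t=1}^h2^t\ell\cdot\frac{\ell2^{h-t}}2\ge\frac{nhr}8 .
\]

It remains to bound $\cR$ from below. For an internal node $v$, define $f_v\in\mathbb R^n$ to be $1$ at and below $v0$, and $-1$ at and below $v1$. Interpolate linearly along the two edges to the value $0$ at $v$, and put $f_v=0$ elsewhere. Each $f_v$ sums to zero and is constant on the support of $f_w$ when $w$ is a strict descendant of $v$. For unrelated nodes the supports are disjoint. So these vectors are orthogonal. Moreover,
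\[
\cE(f_v)=\frac2r,\qquad\|f_v\|^2\ge2\ell\Big(\frac13+2^{h-|v|}-2\Big)\ge\frac{n2^{-|v|}}6 .
\]

Let $q=\min\{h,\lfloor r^{-1/2}\rfloor\}$ and $\theta=\sum_{|v|<q}\zeta_vf_v$, where the $\zeta_v$ are independent with density $(q/b)\cos^2(\pi qx/(2b))$ on $[-b/q,b/q]$. Then $\theta\in\Theta_b$. The van Trees inequality \cite{GL} bounds the Bayes risk for a scalar parameter below by the reciprocal of the sum of the prior's Fisher information and the expected Fisher information of the data. Apply it to $\zeta_v$, given the other coefficients. By Lemma~\ref{lem:fisher}, the estimator $\ip{\widehat\theta}{f_v}/\|f_v\|^2$ has mean squared error at least
\[
\Big(\frac{\pi^2q^2}{b^2}+\frac2r\Big)^{-1}\ge cr .
\]
Bessel's inequality now gives $\cR\ge cr\sum_{|v|<q}\|f_v\|^2\ge cnqr\ge cn\min\{hr,\sqrt r\}$. \qed

\subsection{Proof of Corollary \ref{cor:gap}}

If $\rho\le\bar\rho\le1$, then $\rho\le\sqrt{\bar\rho}$, and Theorem~\ref{thm:lower} gives $T/\cR\le C(1+\sqrt{\bar\rho\log n})$.

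For the converse, take the tree assignment with
\[
h=\lfloor\tfrac12\log_2n\rfloor,\qquad\ell=\lceil C_*\log(2h)\rceil,\qquad N=\lceil2h\ell/\bar\rho\rceil .
\]
For large $n$ it has at most $n$ items, and it satisfies the hypothesis of Theorem~\ref{thm:tree}. Its largest resistance $2hr$ lies in $[\bar\rho/2,\bar\rho]$, so $\rho\le\bar\rho$ by \eqref{eq:res}. Theorem~\ref{thm:tree} gives
\[
\frac T\cR\asymp\max\{1,h\sqrt r\}\asymp1+\sqrt{\bar\rho\log n},
\]
which proves both statements. \qed

\end{document}
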